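# Universality of Multi-View Diffusion Maps for Nearly Lipschitz Correspondences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the possible infinitesimal generators of multi-view diffusion maps when two views are copies of the uniformly sampled flat torus of dimension $d\ge3$, matched by a volume-preserving homeomorphism. Up to a rescaling of diffusion time, they are exactly the symmetric Markov generators with discrete spectrum. Each one is the full small-bandwidth limit for a single fixed homeomorphism. This map can be the identity outside a set of arbitrarily small measure, lie in $W^{1,p}$ for all $p<2$, and have any prescribed modulus of continuity weaker than Lipschitz. The regularity is sharp, since a $W^{1,2}$ map forces a local generator with $d$-dimensional eigenvalue growth. In particular, two nearly identical flat views can produce the diffusion coordinates of any closed connected Riemannian manifold, of any dimension.

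## 1. Introduction

Kernel methods for dimensionality reduction are commonly justified through a continuum limit. For Diffusion Maps (DM) [2], the limit is a Laplace-type operator on the sampled manifold, so the computed coordinates reflect the geometry of that manifold.

Lindenbaum, Yeredor, Salhov and Averbuch [1] extended DM to several views by a random walk that changes view at every step. For two views related by an unknown map $\beta$, their Theorem 7 describes the limit as a cross-domain Laplacian. They also suggest choosing the number of coordinates from the intrinsic dimension of the data. The theorem states no regularity assumption on $\beta$, but its proof uses a Taylor expansion. The later analyses [4, 5, 6] of this and related kernels also match the common structure smoothly.

This smoothness cannot be checked in either view alone. We ask how far it can be weakened, and what the method computes once it fails. Throughout, both views are uniformly sampled flat $d$-tori and $\beta$ is a volume-preserving homeomorphism. We obtain the following results.

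1. For $d\ge3$, every symmetric Markov generator with discrete spectrum is the time-rescaled limit for some fixed $\beta$ (Theorem 2). Eigenvalues and eigenspaces converge without passing to a subsequence of bandwidths. The map and its inverse lie in $W^{1,p}$ for all $p<2$ and have any prescribed modulus weaker than Lipschitz.
2. Neither regularity statement can be improved. If $\beta$ or $\beta^{-1}$ lies in $W^{1,2}$, the generator is local and its $k$-th eigenvalue has order $k^{2/d}$ (Theorem 1).
3. The limits hold for the actual matrix of [1], built from $M$ samples at squared bandwidth $\epsilon\to0$, when $M\epsilon^{d+4}\to\infty$ (Theorem 3).
4. For $d\ge3$, the limit can be the Laplacian of any closed connected manifold, or have any prescribed discrete spectrum. The same maps give the same limits for the continuum versions of alternating diffusion [3] and the kernel sum (Corollaries 1 and 2).

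Section 2 collects background, and Section 3 formulates the problem and reviews earlier work. Section 4 reduces the kernel to a monotone family of energies. Section 5 contains the construction, Section 6 its applications, and Section 7 a discussion. One proof is postponed to the Appendix.

## 2. Background

### 2.1. Multi-view diffusion maps

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry its uniform probability measure, and embed it in $\mathbb R^{2d}$ as a product of unit circles. The Euclidean Gaussian kernel with $\sigma^2=\epsilon$ is then
$$\mathcal K_\epsilon(z)=c_\epsilon\exp\Big(-\epsilon^{-1}\sum_{j=1}^d(1-\cos z_j)\Big),\qquad \int\mathcal K_\epsilon=1 .$$

A *correspondence* is a volume-preserving homeomorphism $\beta$ of $\mathbb T^d$. Draw $x_1,\dots,x_M$ independently and uniformly, and put $y_i=\beta(x_i)$. Set $\mathbf K^x_{ij}=\mathcal K_\epsilon(x_i-x_j)/M$ and $\mathbf K^y_{ij}=\mathcal K_\epsilon(y_i-y_j)/M$. The method of [1] uses the leading eigenvectors of
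$$\widehat{\mathbf P}=\widehat{\mathbf D}^{-1}\widehat{\mathbf K},\qquad 
\widehat{\mathbf K}=\begin{bmatrix}0&\mathbf K^x\mathbf K^y\\ \mathbf K^y\mathbf K^x&0\end{bmatrix},$$
where $\widehat{\mathbf D}$ is the diagonal matrix of row sums.

The continuum operators on $L^2=L^2(\mathbb T^d)$ are
$$K^xf(x)=\int\mathcal K_\epsilon(x-x')f(x')\,dx',\qquad K^yf(x)=\int\mathcal K_\epsilon(\beta(x)-\beta(x'))f(x')\,dx'.$$
They are self-adjoint, lie between $0$ and $I$, and preserve constants. No row normalization is needed, so the counterpart of $\widehat{\mathbf P}$ is
$$\widehat P_\epsilon(u,v)=(K^xK^yv,\;K^yK^xu).$$
We give $L^2\oplus L^2$ the squared norm $\frac12(\|u\|^2+\|v\|^2)$.

### 2.2. Convergence of quadratic forms

A *form* is a lower semicontinuous quadratic functional $F$ with values in $[0,\infty]$. We identify it with its self-adjoint operator on the closure of its domain. Let $R_F$ equal $(I+F)^{-1}$ on that closure and zero on its orthogonal complement. Put $\rho(F,F')=\|R_F-R_{F'}\|$, and write $F_n\to F$ for convergence in $\rho$. We use three elementary facts.

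- **(P1)** $F\le F'$ if and only if $R_{F'}\le R_F$. Hence convergence can be proved by squeezing.
- **(P2)** For $c>0$, the map $F\mapsto cF$ is continuous, and $\rho(cF,F)\le|\log c|$.
- **(P3)** For a bounded form $J$, the map $F\mapsto F+J$ is continuous, because $R_{F+J}-R_{F'+J}=(I-R_{F+J}J)(R_F-R_{F'})(I-JR_{F'+J})$.

The following criterion is standard [10, 11].

**Lemma 1.** *Let $R_F$ be compact. Then $F_n\to F$ if and only if the following hold.*

*(a) Along any subsequence, boundedness of $F_n(f_n)+\|f_n\|^2$ makes $(f_n)$ precompact, and $f_n\to f$ implies $F(f)\le\liminf F_n(f_n)$.*

*(b) Each $f$ in a form-norm dense subset of the domain of $F$ admits $f_n\to f$ with $\limsup F_n(f_n)\le F(f)$.*

*In that case (b) holds on the whole domain.*

*Proof.* Assume (a) and (b), and let $g_n\rightharpoonup g$. The vector $R_{F_n}g_n$ has bounded energy and minimizes $F_n(f)+\|f\|^2-2\langle f,g_n\rangle$. By (a) and (b) it converges to the minimizer $R_Fg$ of the limit functional. Also $R_Fg_n\to R_Fg$. This applies along any subsequence, so $\|R_{F_n}-R_F\|\to0$.

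Conversely, $F_n\to F$ gives $R_{F_n}^{1/2}\to R_F^{1/2}$ in norm, with compact limit. Both conditions then follow from
$$F(f)+\|f\|^2=\inf\{\|h\|^2:R_F^{1/2}h=f\}.\qquad\square$$

If $F_n$ increases pointwise to $F$, only the precompactness in (a) needs checking.

## 3. The multi-view generator - Problem formulation and prior work

Let $\mathcal L\ge0$ be self-adjoint on $L^2$ with compact resolvent. Denote its eigenvalues by $\mu_0\le\mu_1\le\cdots$ and its eigenfunctions by $\phi_k$. Define a form on $L^2\oplus L^2$ by $\widetilde{\mathcal L}(u,v)=\mathcal L(u)$ if $u=v$, and $\infty$ otherwise.

**Definition 1.** A correspondence has *generator $\mathcal L$ at time scale $\tau=\tau(\epsilon)\to0$* if
$$\tau^{-1}(I-\widehat P_\epsilon)\to\widetilde{\mathcal L}\qquad(\epsilon\to0).$$

The decreasingly ordered eigenvalues of $\widehat P_\epsilon$ then satisfy $(1-\lambda_k)/\tau\to\mu_k$. In both views, the diffusion coordinates $\lambda_k^{t/\tau}\psi_k$ converge in $L^2$ to $e^{-t\mu_k}\phi_k$, up to orthogonal changes of basis within eigenspaces. The scale $\tau$ sets the unit of diffusion time and has no effect on the eigenvectors.

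We call $\mathcal L$ a *Markov generator* if, in addition, $e^{-t\mathcal L}$ preserves positivity and constants. Every generator in Definition 1 is of this kind. Indeed, for $s>0$ the operator $(I+s\tau^{-1}(I-\widehat P_\epsilon))^{-1}$ is a convex combination of powers of $\widehat P_\epsilon$. Thus $(I+s\mathcal L)^{-1}$ preserves positivity and constants, and so does $e^{-t\mathcal L}=\lim_n(I+t\mathcal L/n)^{-n}$.

Our problem is to decide which Markov generators occur, and at what regularity of $\beta$. Three lines of earlier work bear on it.

### 3.1. Smooth correspondences

For a smooth correspondence the limit is
$$-\tfrac12\operatorname{div}\big((I+G_\beta)\nabla\big),\qquad G_\beta=(D\beta^{\mathsf T}D\beta)^{-1}.\tag{1}$$
Up to sign, this is Froyland's dynamic Laplacian [7]. The formula of [1] corresponds to the isometric case $G_\beta=I$.

Talmon and Wu [4] and Shnitzer et al. [5] derive second-order limits for products of normalized kernels. Ding, Shen and Wu [6] treat the kernel of [1] for any number of diffeomorphic views, also under noise.

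### 3.2. Product formulas

Kato [8] proved that the Trotter product of two self-adjoint contraction semigroups converges strongly to the semigroup of the form sum, extended by zero off the closure of the common form domain. This describes the time scale $\tau=\epsilon$, and the convergence part of Theorem 1 is a variant of it. When the common domain contains only constants, this limit does not identify the nonconstant eigenvectors used by DM.

### 3.3. Closure of diffusion energies

The closest result is due to Camar-Eddine and Seppecher [9]. On a bounded domain of dimension at least three, they identify the Mosco closure of the energies $\int a|\nabla f|^2$ with the Dirichlet forms. Earlier, Colin de Verdière [12] prescribed finitely many Laplace eigenvalues by a choice of metric.

In those results the medium is chosen freely and may change with the required accuracy or number of eigenvalues. Here both views are flat, and one map must serve all small bandwidths.

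Our Lemma 4 adapts the thin-conductor idea of [9, 10]. Lemma 3 uses the classical homogenization of laminates [13] and concentrated profiles as in [14]. Adding oscillations on separated scales goes back to Nash [15], and Armstrong and Vicol [16] use multiscale shears to enhance diffusion.

## 4. Our Approach: Truncated Energies

Let $A=-\frac12\Delta$, and let $B_\beta$ be the same operator in the second view, so that $B_\beta(f)=A(f\circ\beta^{-1})$ as forms. Using functional calculus, define
$$Q_\beta=A+B_\beta,\qquad Q_\beta^\Lambda=\min(A,\Lambda)+\min(B_\beta,\Lambda).$$
The forms $Q^\Lambda_\beta$ increase with $\Lambda$, and their first terms control Fourier tails. Lemma 1 therefore gives
$$Q^\Lambda_\beta\to Q_\beta\qquad(\Lambda\to\infty).\tag{2}$$

### 4.1. Reduction of the multi-view kernel

Call $T\ge1$ *slowly varying* if it is nondecreasing and $T(2\Lambda)/T(\Lambda)\to1$. This implies $T(\Lambda)/\Lambda\to0$.

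**Lemma 2.** *Let $T$ be slowly varying and suppose that $Q_\beta^\Lambda/T(\Lambda)\to\mathcal L$. Then $\beta$ has generator $\mathcal L$ at time scale $\tau=\epsilon T(1/\epsilon)$. Moreover,*
$$\tau^{-1}\big(\chi(K^x)+\chi(K^y)\big)\to\mathcal L\tag{3}$$
*for every $\chi\in C^1[0,1]$ that is positive on $[0,1)$ and satisfies $\chi(1)=0$, $\chi'(1)=-1$.*

*Proof.* Let $z\in[-\pi,\pi]^d$ have law $\mathcal K_\epsilon$. Since $1-\cos z_j\ge2z_j^2/\pi^2$, the density of $z/\sqrt\epsilon$ converges to the standard Gaussian density in $L^1((1+|z|^2)dz)$. Hence the Fourier multipliers of $K^x$ satisfy
$$|\kappa_\epsilon(\xi)-e^{-s}|\le o(1)\min(s,1),\qquad s=\epsilon|\xi|^2/2,$$
uniformly in $\xi\in\mathbb Z^d$.

The function $\chi(e^{-s})$ is comparable to $\min(s,1)$ and asymptotic to $s$ at zero. So for each $\delta>0$ there is $R$ such that, for small $\epsilon$,
$$(1-\delta)\min(s,1/R)\le\chi(\kappa_\epsilon(\xi))\le(1+\delta)\min(s,R).$$
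Applying this in both views gives
$$(1-\delta)\,\epsilon\, Q_\beta^{1/(R\epsilon)}\le\chi(K^x)+\chi(K^y)\le(1+\delta)\,\epsilon\, Q_\beta^{R/\epsilon}.$$
Slow variation, (P1) and (P2) now yield (3).

Write $K=K^x$ and $H=K^y$. Take $\chi(\kappa)=(1-\kappa^2)/(1+\kappa^2)$, and put $W=\chi(K)+\chi(H)$ and $\Gamma_K=2K(I+K^2)^{-1}$. The form of $I-\widehat P_\epsilon$ is
$$E(u,v)=\tfrac12(\|u\|^2+\|v\|^2)-\langle Ku,Hv\rangle .$$
Completing squares shows that, for all $u,v,w$,
$$\begin{aligned}2E(u,v)+\|2w-Ku-Hv\|^2=2W(w)&+\|(I+K^2)^{1/2}(u-\Gamma_Kw)\|^2\\&+\|(I+H^2)^{1/2}(v-\Gamma_Hw)\|^2.\end{aligned}\tag{4}$$
Also $(I-\Gamma_K)^2\le\chi(K)$, so $\|w-\Gamma_Kw\|^2\le W(w)$, and likewise for $H$.

Given $(u,v)$, choose $w=(Ku+Hv)/2$ in (4). Then $W(w)\le E(u,v)$, and both $\|u-w\|$ and $\|v-w\|$ are at most $3E(u,v)^{1/2}$. Thus condition (a) for $W/\tau\to\mathcal L$ gives condition (a) for $E/\tau\to\widetilde{\mathcal L}$.

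Given $w$, the pair $(\Gamma_Kw,\Gamma_Hw)$ has $E\le W(w)$ and lies within $W(w)^{1/2}$ of $(w,w)$. This transfers condition (b). $\square$

### 4.2. Sobolev correspondences

**Theorem 1.** *Let $\beta$ be a correspondence with $\beta\in W^{1,2}$ or $\beta^{-1}\in W^{1,2}$. Then $\beta$ has generator $Q_\beta$ at time scale $\epsilon$. This generator is local: its bilinear form vanishes on pairs with $fg=0$ almost everywhere. Its eigenvalues satisfy*
$$c\,k^{2/d}\le\mu_k\le C_\beta\,k^{2/d}\qquad(k\ge1).$$
*A generator at any other time scale is a constant multiple of $Q_\beta$.*

*Proof.* Exchanging the views if necessary, assume $\beta^{-1}\in W^{1,2}$. For smooth $f$, the chain rule gives $Q_\beta(f)\le\int h|\nabla f|^2$, where $h=\frac12(1+|D\beta^{-1}|^2\circ\beta)\in L^1$. So $Q_\beta$ is densely defined, and (2) and Lemma 2 apply with $T=1$.

Locality holds because the gradient of a Sobolev function vanishes almost everywhere on its zero set. The lower eigenvalue bound follows from $Q_\beta\ge A$.

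For the upper bound, divide the torus into $n^d\ge2(k+1)$ equal cubes, with $n$ minimal. On at least $k+1$ of them the mean of $h$ is at most $2\int h$. Rescaled copies of a fixed bump on these cubes have Rayleigh quotients at most $C_\beta n^2$, and the min-max principle applies.

Finally, suppose there is a generator at time scale $\tau$. Comparing an eigenvalue that is nonzero for both generators shows that $\tau/\epsilon$ has a finite positive limit. $\square$

## 5. Nearly Lipschitz correspondences, $d\ge3$

We now show that all the restrictions in Theorem 1 disappear just below its regularity.

**Theorem 2.** *Let $d\ge3$, let $\mathcal L$ be a Markov generator on $L^2(\mathbb T^d)$ with compact resolvent, and let $\eta>0$. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(r)/r\to\infty$ as $r\to0$. There is a correspondence $\beta$ with the following properties.*

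1. *It has generator $\mathcal L$ at time scale $\epsilon T(1/\epsilon)$. Here $T$ is slowly varying and can be made to tend to infinity as slowly as desired.*
2. *We have $|\beta(x)-x|\le\eta$ everywhere, and $\beta(x)=x$ outside a set of measure at most $\eta$.*
3. *Both $\beta$ and $\beta^{-1}$ belong to $W^{1,p}$ for every $p<2$ and have modulus of continuity $r+\eta\,\omega(r)$.*

By Theorem 1, the statement fails for $p=2$ and for $\omega(r)=r$.

We first show that a small change of a smooth correspondence can approximately add any continuous jump kernel to $Q_\beta$. We then accumulate such changes.

Let $\mathcal G$ be the set of smooth volume-preserving diffeomorphisms of $\mathbb R^d$ with $\beta-\mathrm{id}$ periodic. For a periodic vector field $h$, put
$$[h]=\sup|h|+\sup_{x\ne x'}\frac{|h(x)-h(x')|}{\omega(|x-x'|)}+\sum_{j\ge1}2^{-j}\min\big(1,\|Dh\|_{L^{2-1/j}}\big)+\big|\{h\neq0\}\big|,$$
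where measures are taken on the torus. Give $\mathcal G$ the metric $\mathsf d(\beta,\gamma)=[\beta-\gamma]+[\beta^{-1}-\gamma^{-1}]$.

### 5.1. Concentrated shears

For a symmetric matrix $a$, write $a[p]=p^{\mathsf T}ap$. For a smooth matrix field $a\ge I$ and $\beta\in\mathcal G$, put
$$Q_{a,\beta}(f)=\tfrac12\int(a+G_\beta)[\nabla f],\qquad f\in H^1,$$
with $G_\beta$ as in (1). Thus $Q_{I,\beta}=Q_\beta$.

**Lemma 3.** *Let $w$ be a smooth function and $e$ a coordinate vector. There are $\beta_n\in\mathcal G$ with $\mathsf d(\beta_n,\beta)\to0$ and $Q_{a,\beta_n}\to Q_{a+w^2ee^{\mathsf T},\beta}$.*

*Proof.* Write $G=G_\beta$, choose a coordinate vector $\nu\ne e$, and set
$$v=w\,\big(1/a[\nu]+1/G[\nu]\big)^{1/2}.$$
Fix $\theta\in(0,1)$. By rescaling a bump, choose a smooth $2\pi$-periodic function $\Psi$, supported on a fraction $\theta$ of the period, such that $|\Psi''|\le C\theta^{-1/2}$ and $(\Psi'')^2$ has mean one.

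For an integer $n$, let $\Phi_n$ be the time-one flow of the divergence-free field
$$V_n=(\partial_\nu H_n)e-(\partial_eH_n)\nu,\qquad H_n(x)=n^{-2}v(x)\Psi(n\,x\cdot\nu).$$
Put $\beta_n=\beta\circ\Phi_n^{-1}$. Constants in the $O(\cdot)$ terms below may depend on $\theta$.

*Size of the perturbation.* Let $\gamma_n(x)=v(x)\Psi''(n\,x\cdot\nu)$. Then
$$V_n=O(n^{-1}),\qquad V_n\cdot\nu=O(n^{-2}),\qquad DV_n=\gamma_n\,e\nu^{\mathsf T}+O(n^{-1}).$$
So $\gamma_n$ changes by $O(n^{-1})$ along a trajectory of unit duration. Since $(e\nu^{\mathsf T})^2=0$, the variational equation gives
$$D\Phi_n^{\pm1}=I\pm\gamma_n\,e\nu^{\mathsf T}+O(n^{-1}).\tag{5}$$

The fields $\beta_n-\beta$ and $\beta_n^{-1}-\beta^{-1}$ are therefore $O(n^{-1})$ uniformly. Each is supported on a set of measure at most $\theta$, and for large $n$ each has derivative at most $C\theta^{-1/2}$. Their $\omega$-seminorms tend to zero, because
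$$\sup_{r>0}\frac{\min(r,1/n)}{\omega(r)}\to0 .$$
Their derivatives have $L^p$ norm at most $C\theta^{1/p-1/2}$. Hence $\limsup_n\mathsf d(\beta_n,\beta)$ tends to zero with $\theta$.

*Limit of the energy.* By (5), $a+G_{\beta_n}=S_n+O(n^{-1})$, where
$$S_n[p]=a[p]+G[p+\gamma_n(p\cdot e)\nu].$$
Since $S_n\ge I$, the error can be ignored by (P1) and (P2). For smooth $\varphi$ define
$$q_n=\nabla\varphi-\frac{G[\nu]}{a[\nu]+G[\nu]}\,\gamma_n(\partial_e\varphi)\,\nu,\qquad \sigma_n=S_nq_n .$$
Direct calculation gives $\sigma_n\cdot\nu=\nu^{\mathsf T}(a+G)\nabla\varphi$. This component does not oscillate, so $\operatorname{div}\sigma_n$ is uniformly bounded.

Put $\bar S=a+G+w^2ee^{\mathsf T}$. Averaging over the fast variable, and using the choice of $v$, gives
$$\sigma_n\rightharpoonup\bar S\nabla\varphi,\qquad \int S_n[q_n]\to\int\bar S[\nabla\varphi].$$
If $f_n\to f$ in $L^2$ with bounded energy, then $\int\sigma_n\cdot\nabla(f_n-f)\to0$ by integration by parts. Consequently
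$$\int S_n[\nabla f_n]\ \ge\ 2\int\sigma_n\cdot\nabla f_n-\int S_n[q_n]\ \longrightarrow\ 2\int\bar S\nabla\varphi\cdot\nabla f-\int\bar S[\nabla\varphi].$$
Letting $\varphi\to f$ in $H^1$ proves the inequality in (a). Precompactness follows from Rellich's theorem.

For (b), use the functions
$$\varphi-n^{-1}\frac{G[\nu]}{a[\nu]+G[\nu]}\,v\,\Psi'(n\,x\cdot\nu)\,\partial_e\varphi,$$
whose gradients are $q_n+O(n^{-1})$.

The limit form does not depend on $\theta$, so a diagonal choice with $\theta\to0$ completes the proof. $\square$

### 5.2. Adding a jump energy

A *jump form* is a bounded form
$$J(f)=\tfrac12\iint\mathsf j(x,x')\,(f(x)-f(x'))^2\,dx\,dx',$$
with $\mathsf j$ continuous, symmetric and nonnegative.

**Lemma 4.** *Let $d\ge3$, let $\beta\in\mathcal G$, and let $J$ be a jump form. Then $Q_\beta+J$ is a limit of forms $Q_{(1+w^2)I,\beta}$ with $w$ smooth.*

This variant of the construction in [9] is proved in the Appendix.

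**Lemma 5.** *Under the same assumptions, for every $\delta>0$ there is $\beta'\in\mathcal G$ with $\mathsf d(\beta',\beta)<\delta$ and $\rho(Q_{\beta'},Q_\beta+J)<\delta$.*

*Proof.* Let $\mathcal A$ be the closure of $\{(\beta,Q_\beta):\beta\in\mathcal G\}$ in the product of $\mathcal G$ with the space of forms. Fix a smooth $w$ and put $a_j=I+w^2\sum_{i\le j}e_ie_i^{\mathsf T}$.

Suppose that $(\beta,Q_{a_j,\beta})\in\mathcal A$ for every $\beta\in\mathcal G$, as is true for $j=0$. Lemma 3, with $a=a_j$ and $e=e_{j+1}$, exhibits $(\beta,Q_{a_{j+1},\beta})$ as a limit of such pairs. By induction, $(\beta,Q_{(1+w^2)I,\beta})\in\mathcal A$. Lemma 4 then gives $(\beta,Q_\beta+J)\in\mathcal A$. $\square$

### 5.3. One correspondence for all bandwidths

We will add one jump form at a time and divide the energy by the number of steps. Closeness in $\rho$ need not survive averaging, so we track a different notion of closeness.

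Put $\mathcal L_m=\min(\mathcal L,m)$, and let $g_1,g_2,\dots$ be dense in the form domain of $\mathcal L$. For each $m\ge0$ there is a jump form $J_m$ with
$$J_m\ge\mathcal L_{m+1}-\frac1{2(m+1)}I,\qquad J_m(g_i)<\mathcal L(g_i)+\frac1{m+1}\quad(i\le m+1).\tag{6}$$
To see this, start with $t^{-1}(I-e^{-t\mathcal L})$. For small $t$ it lies between $\mathcal L_{m+1}-\frac1{4(m+1)}I$ and $\mathcal L$. Now replace $e^{-t\mathcal L}$ by $K^xe^{-t\mathcal L}K^x$ with a small bandwidth. The change is arbitrarily small in norm, since $e^{-t\mathcal L}$ is compact. The new operator has a continuous, symmetric, nonnegative kernel with unit row integrals, so we obtain a jump form.

**Definition 2.** For $m\ge1$, a form $F$ is *$m$-good* if

- $F\ge\mathcal L_m-\theta I$ for some $\theta<1/m$, and
- for each $i\le m$ there is $f_i$ with $\|f_i-g_i\|<1/m$ and $\max\{F(f_i),J_m(f_i)\}<\mathcal L(g_i)+1/m$.

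Every form is $0$-good.

**Lemma 6.** *Let $F$ be densely defined with compact resolvent.*

*(i) If $F$ is $m$-good, so is every form sufficiently close to $F$.*

*(ii) If $F$ is $m$-good, so is $(1-s)F+sJ_m$ for $0\le s<1$.*

*(iii) The form $(1-s)F+sJ_m$ is $(m+1)$-good for all $s<1$ sufficiently close to $1$.*

*(iv) If $F_n$ is $m_n$-good and $m_n\to\infty$, then $F_n\to\mathcal L$.*

*Proof.* (i) The first condition is equivalent to $R_F\le((1-\theta)I+\mathcal L_m)^{-1}$. Since $\mathcal L_m$ is bounded, slightly increasing $\theta$ increases the right side by at least a positive multiple of $I$. So this condition persists near $F$. The second persists by Lemma 1(b) and the continuity of $J_m$.

(ii) Use (6) and keep the same $f_i$.

(iii) The lower bound follows from (6) and $(1-s)F+sJ_m\ge J_m-(1-s)\|J_m\|I$. For $i\le m+1$, choose $f_i$ in the domain of $F$, within $1/(m+1)$ of $g_i$, such that $J_m(f_i)$ and $J_{m+1}(f_i)$ are both below $\mathcal L(g_i)+1/(m+1)$. This is possible by (6) and density. Then let $s\to1$.

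(iv) For fixed $m$ and large $n$ we have $F_n\ge\mathcal L_m-I/m_n$. If $F_n(f_n)+\|f_n\|^2$ is bounded, the part of $f_n$ in the spectral range $\mathcal L>m$ therefore has squared norm $O(1/m)$. This gives precompactness. If $f_n\to f$, then $\mathcal L_m(f)\le\liminf F_n(f_n)$, and letting $m\to\infty$ gives (a). Definition 2 gives (b) for every $g_i$. $\square$

*Proof of Theorem 2.* We construct maps $\beta_n\in\mathcal G$, numbers $\Lambda_n,\delta_n>0$, and integers $1=N_0<N_1<\cdots$. Start with $\beta_1=\mathrm{id}$, $\Lambda_0=1$ and $\delta_0=\eta$. For $N_m\le n\le N_{m+1}$ we maintain the property
$$\frac{Q_{\beta_n}}n\ \text{ is $m$-good},\qquad \frac{Q_{\beta_n}+(N_{m+1}-n)J_m}{N_{m+1}}\ \text{ is $(m+1)$-good}.\tag{7}$$

*Choice of $N_{m+1}$.* When $n=N_m$ is reached, the first half of (7) is known. It is vacuous for $m=0$, and otherwise it is the second half of (7) for $m-1$. Lemma 6(iii) provides $N_{m+1}>N_m$ satisfying the second half.

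*Choice of $\Lambda_n$ and $\delta_n$.* Given $\beta_n$, use (2) to choose $\Lambda_n\ge2\Lambda_{n-1}$ with
$$\rho\big(Q_{\beta_n}^{\Lambda_n}/n,\;Q_{\beta_n}/n\big)\le1/n.\tag{8}$$
For any correspondence $\gamma$, the operator $\Lambda_nI-\min(B_\gamma,\Lambda_n)$ has kernel $p(\gamma(x)-\gamma(x'))$, where $p$ is a trigonometric polynomial depending only on $\Lambda_n$. So we can choose $\delta_n\le\delta_{n-1}/2$ such that
$$\sup|\gamma-\beta_n|\le\delta_n\quad\Longrightarrow\quad\big\|Q_\gamma^{\Lambda_n}-Q_{\beta_n}^{\Lambda_n}\big\|\le1.\tag{9}$$

*Choice of $\beta_{n+1}$.* Let $N_m\le n<N_{m+1}$. Property (7) holds at $n+1$ with $Q_{\beta_n}+J_m$ in place of $Q_{\beta_{n+1}}$. Its first half follows from Lemma 6(ii), and its second half is unchanged. By Lemma 6(i), (P2) and (P3), the same is true for every nearby form. Lemma 5 thus supplies $\beta_{n+1}$ satisfying (7), with $\mathsf d(\beta_{n+1},\beta_n)\le\delta_n/2$.

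*The limit map.* The maps $\beta_n$ and $\beta_n^{-1}$ converge uniformly and in $W^{1,p}$ for every $p<2$. Their limits are mutually inverse and preserve volume, so they define a correspondence $\beta$. Summing the increments gives $\mathsf d(\beta,\beta_n)\le\delta_n$. The case $n=1$ proves assertions 2 and 3.

*The generator.* By (7) and Lemma 6(iv), $Q_{\beta_n}/n\to\mathcal L$. Since $\rho(F,F')\le\|F-F'\|$ for bounded forms, (8) and (9) imply $Q_\beta^{\Lambda_n}/n\to\mathcal L$.

Set $T(\Lambda)=n$ for $\Lambda_n\le\Lambda<\Lambda_{n+1}$, and $T=1$ below $\Lambda_1$. Then $T(2\Lambda)\le T(\Lambda)+1$, so $T$ is slowly varying. It can grow arbitrarily slowly, because each $\Lambda_n$ can be arbitrarily large. For $\Lambda_n\le\Lambda<\Lambda_{n+1}$, monotonicity gives
$$\frac{Q_\beta^{\Lambda_n}}n\ \le\ \frac{Q_\beta^\Lambda}{T(\Lambda)}\ \le\ \frac{n+1}n\cdot\frac{Q_\beta^{\Lambda_{n+1}}}{n+1}.$$
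Both outer forms tend to $\mathcal L$. Hence $Q_\beta^\Lambda/T(\Lambda)\to\mathcal L$, and Lemma 2 proves assertion 1. $\square$

### 5.4. Finite samples

We pass to the matrix $\widehat{\mathbf P}$ by the covariance-operator method of [17]. The sample-size condition is not optimized.

**Theorem 3.** *Suppose that $\beta$ has generator $\mathcal L$ at a time scale $\tau\ge\epsilon$. Let $\epsilon\to0$ and $M\epsilon^{d+4}\to\infty$. Let $\lambda^M_k,\psi^M_k$ be the eigenvalues and right eigenvectors of $\widehat{\mathbf P}$, in decreasing order. Then, for each $k$,*
$$(1-\lambda^M_k)/\tau\to\mu_k\quad\text{in probability}.$$
*If $\mathcal L\phi=\mu\phi$, form the vector $(\phi(x_i))_{i\le M}$ and repeat it for both views. Its root-mean-square distance from $\operatorname{span}\{\psi^M_k:\mu_k=\mu\}$ tends to zero in probability.*

*Proof.* We have $0\le\mathcal K_\epsilon\le C\epsilon^{-d/2}$. By Hoeffding's inequality and a union bound, all row sums of $\mathbf K^x$ and $\mathbf K^y$ are
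$$1+O_P\big(\epsilon^{-d/2}\sqrt{\log M/M}\big)=1+o_P(\epsilon).$$
Thus $\widehat{\mathbf D}=I+o_P(\epsilon)$. The symmetric matrix $\widehat{\mathbf P}_s=\widehat{\mathbf D}^{-1/2}\widehat{\mathbf K}\widehat{\mathbf D}^{-1/2}$, which is similar to $\widehat{\mathbf P}$, is within $o_P(\epsilon)$ of $\widehat{\mathbf K}$.

Choose feature maps for the two Gaussian kernels. Let $\zeta(x)$ be their direct sum, with coordinate projections $\Pi_x,\Pi_y$. Put $\Sigma=\int\zeta\otimes\zeta$ and $\Sigma_M=M^{-1}\sum_i\zeta(x_i)\otimes\zeta(x_i)$. Then
$$\mathbb E\|\Sigma_M-\Sigma\|_{\rm HS}^2\le C\epsilon^{-d}/M=o(\epsilon^4),$$
so $\|\Sigma_M^{1/2}-\Sigma^{1/2}\|\le\|\Sigma_M-\Sigma\|^{1/2}=o_P(\epsilon)$.

The polar decomposition of $h\mapsto\langle h,\zeta(\cdot)\rangle$ shows that $K^xK^y$ has the same nonzero singular values as $\Sigma^{1/2}\Pi_x\Sigma\Pi_y\Sigma^{1/2}$. The same holds for $\mathbf K^x\mathbf K^y$ with $\Sigma_M$. Since $\|\Sigma\|\le2$, Weyl's inequality gives $\lambda_k^M-\lambda_k=o_P(\epsilon)$. This proves the first claim.

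For the second, project $(\phi,\phi)$ onto the eigenfunctions of $\widehat P_\epsilon$ with indices $\{k:\mu_k=\mu\}$. By Definition 1, the projection $z_\epsilon$ satisfies
$$z_\epsilon\to(\phi,\phi),\qquad\|\widehat P_\epsilon z_\epsilon-(1-\tau\mu)z_\epsilon\|=o(\tau).$$
For deterministic $f\in L^2$, let $\mathsf Sf$ be its vector of samples, with the root-mean-square norm. Then
$$\mathbb E\|\mathsf Sf\|^2=\|f\|^2,\qquad\mathbb E\|\mathbf K^x\mathsf Sf-\mathsf SK^xf\|^2\le C\epsilon^{-d}\|f\|^2/M,$$
and likewise in the second view. So $\mathsf Sz_\epsilon$ is an approximate eigenvector of $\widehat{\mathbf P}_s$ for $1-\tau\mu$, with residual $o_P(\tau)$.

With probability tending to one, all eigenvalues with other indices are at distance at least $c\tau$ from $1-\tau\mu$. Their total contribution to $\mathsf Sz_\epsilon$ is therefore $o_P(1)$. Multiplication by $\widehat{\mathbf D}^{-1/2}=I+o_P(1)$ converts to right eigenvectors of $\widehat{\mathbf P}$. $\square$

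## 6. Applications

### 6.1. Prescribed geometry and spectral decay

Take $\omega(r)=r\log(e+1/r)$ in Theorem 2. Then $\beta$ is Hölder continuous of every exponent below one. The set $\{(x,\beta(x))\}$ of concatenated observations thus has box dimension $d$, as does each view.

**Corollary 1.** *Let $d\ge3$. After time rescaling, each of the following occurs for such a correspondence.*

*(i) The diffusion coordinates converge to those of a prescribed closed connected Riemannian manifold $\mathcal N$ of any dimension $n\ge1$, identified with $\mathbb T^d$ by a prescribed isomorphism of probability spaces.*

*(ii) The limiting spectrum is a prescribed sequence $0=\mu_0\le\mu_1\le\mu_2\le\cdots\to\infty$.*

*(iii) The generator is the nonlocal operator $(-\Delta)^s$, for a prescribed $s\in(0,1)$.*

*Proof.* For (i), transfer $-\Delta_{\mathcal N}$ to the torus. An isomorphism exists because both normalized volumes are atomless standard probability measures.

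For (ii), halve boxes one at a time, in breadth-first order, to obtain partitions into $k+1$ boxes with mesh tending to zero. Let $E_k$ be the conditional expectations and put $\mathcal L=\sum_{k\ge1}\mu_k(E_k-E_{k-1})$. Each difference is a rank-one projection. Moreover,
$$e^{-t\mathcal L}=\sum_{k\ge0}(e^{-t\mu_k}-e^{-t\mu_{k+1}})E_k$$
is a convex combination of conditional expectations, so $\mathcal L$ is a Markov generator.

In (iii) the semigroup is a subordinated heat semigroup, hence Markov. Theorem 2 applies in all three cases. $\square$

In case (i), the number of limiting coordinates with weight $e^{-t\mu_k}>\delta$ grows like $(\log(1/\delta))^{n/2}$, by Weyl's law. The exponent is unrelated to $d$. Selecting the embedding dimension from the intrinsic dimension, as in [1, Section 5.4.1], therefore needs a regularity assumption on $\beta$ in the small-bandwidth limit. The fixed-bandwidth bounds of [1] are not affected.

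### 6.2. Other fusion kernels

**Corollary 2.** *For the correspondence and time scale constructed in Theorem 2, and every $t>0$,*
$$\tau^{-1}(2I-K^x-K^y)\to\mathcal L,\qquad\big\|(K^xK^y)^{\lfloor t/\tau\rfloor}-e^{-t\mathcal L}\big\|\to0 .$$

*Proof.* The first limit is (3) with $\chi(\kappa)=1-\kappa$.

For the second, repeat the argument based on (4) with $K=(K^x)^{1/2}$ and $H=(K^y)^{1/2}$. Now (3), with $\chi(\kappa)=2(1-\kappa)/(1+\kappa)$, gives $2W/\tau\to\mathcal L$. So the singular values of $KH$ are $1-\tau\mu_k/2+o(\tau)$, and its left singular subspaces converge to the eigenspaces of $\mathcal L$.

With $n=\lfloor t/\tau\rfloor$, it follows that $(KH^2K)^{n-1}\to e^{-t\mathcal L}$ in norm. Finally,
$$(K^xK^y)^n=K(KH^2K)^{n-1}KH^2.$$
The outer factors do not change the limit, because $e^{-t\mathcal L}$ is compact and the self-adjoint contractions $K,H$ tend strongly to $I$. $\square$

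## 7. Discussion

For two flat tori of dimension at least three, the Laplacian interpretation of multi-view DM has a sharp regularity boundary. A volume-preserving $W^{1,2}$ correspondence gives a local generator with $d$-dimensional eigenvalue growth. Just below that regularity, the Markov property is the only restriction on a generator with discrete spectrum, even when the views agree exactly on 99% of the data.

The construction is a worst case and gives no convergence rate. The prescribed geometry may become visible only at very small bandwidths. We also leave $d=2$ open. The shears work there, but the disjoint wires in the Appendix need a third dimension.

## 8. Appendix

Here we prove Lemma 4, after recalling its statement.

**Lemma 4.** *Let $d\ge3$, let $\beta\in\mathcal G$, and let $J$ be a jump form. Then $Q_\beta+J$ is a limit of forms $Q_{(1+w^2)I,\beta}$ with $w$ smooth.*

*Proof.* Write $Q=Q_\beta$ and $D_b(f)=\frac12\int b|\nabla f|^2$, with $\infty\cdot0=0$. Let $\mathcal C$ be the closure of $\{Q+D_{w^2}:w\text{ smooth}\}$. All forms below dominate $A$, so the precompactness in Lemma 1 is automatic.

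*Step 1: rough coefficients.* If $b:\mathbb T^d\to[0,\infty]$ is lower semicontinuous, then $\sqrt b$ is an increasing limit of smooth nonnegative functions. Monotone convergence gives $Q+D_b\in\mathcal C$.

*Step 2: finite networks.* Let $B_1,\dots,B_N$ be disjoint small closed balls and let $c_{ij}\ge0$. Define
$$F(f)=Q(f)+\sum_{i<j}c_{ij}\big(f(B_i)-f(B_j)\big)^2\tag{10}$$
when $f$ has a constant value $f(B_i)$ on each ball, and $F(f)=\infty$ otherwise. We claim that $F\in\mathcal C$.

Join $\partial B_i$ to $\partial B_j$ by a smooth embedded arc that avoids the balls except at its endpoints and is radial near them. Since $d\ge3$, the arcs can be made pairwise disjoint. Denote their lengths by $\ell_{ij}$.

For small $r$, prolong each arc by $r$ at both ends, and let $U^r_{ij}$ be its open normal tube of radius $r$. In tubular coordinates $(t,z)$, with $-r<t<\ell_{ij}+r$ and $|z|<r$, the metric is $I+O(r)$. The two end sections lie inside $B_i$ and $B_j$. Put
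$$b_r=\infty\cdot\sum_i\mathbf 1_{\operatorname{int}B_i}+\sum_{i<j}\frac{2c_{ij}\ell_{ij}^2}{|U^r_{ij}|}\,\mathbf 1_{U^r_{ij}} .$$
By Step 1, $Q+D_{b_r}\in\mathcal C$.

A function of finite energy is constant on each ball. Apply Cauchy–Schwarz along almost every line $z=\text{const}$ in a tube, and integrate over $z$. This gives
$$D_{b_r}(f)\ge(1-O(r))\sum_{i<j}c_{ij}\big(f(B_i)-f(B_j)\big)^2,$$
which proves condition (a) for $Q+D_{b_r}\to F$.

For (b), it suffices to take $f$ Lipschitz and constant on the balls. Such functions are dense in the domain of $F$: after subtracting a smooth function with the same values on the balls, one is left with an element of $H^1_0$ of their complement.

Let $g$ be a Lipschitz function that equals $f$ on the balls and, on a fixed thin tube about each arc, equals
$$f(B_i)+\big(f(B_j)-f(B_i)\big)\min(1,t_+/\ell_{ij}).$$
Let $\chi_r$ equal one within distance $2r$ of the arcs and zero beyond distance $\sqrt r$, with logarithmic interpolation. The arcs have codimension at least two, so $\int|\nabla\chi_r|^2=O(1/\log(1/r))$. Hence $f_r=f+\chi_r(g-f)$ tends to $f$ in $H^1$. It agrees with $f$ on the balls and with $g$ on the tubes, so
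$$D_{b_r}(f_r)\le(1+O(r))\sum_{i<j}c_{ij}\big(f(B_i)-f(B_j)\big)^2 .$$
This proves the claim.

*Step 3: refinement.* Divide the torus into cubes $C_i$ of side $h$ with centers $p_i$. Let $B_i$ be the ball about $p_i$ of radius $h^{1+1/d}$, and let $c_{ij}=\int_{C_i}\int_{C_j}\mathsf j$. The form (10) becomes
$$F_h(f)=Q(f)+J(\bar f),\qquad \bar f=\sum_if(B_i)\mathbf 1_{C_i}.$$

Let $f_{C_i}$ be the mean of $f$ on $C_i$. We have $|B_i|\,|f(B_i)-f_{C_i}|^2\le\int_{C_i}(f-f_{C_i})^2$ and $|B_i|\asymp h|C_i|$. The Poincaré inequality on the cubes therefore gives
$$\|f-\bar f\|^2\le Ch^{-1}h^2\int|\nabla f|^2\le Ch\,Q(f).$$
Since $J$ is bounded, condition (a) for $F_h\to Q+J$ follows.

For smooth $f$, put $f_h=f+\sum_i\chi_i\,(f(p_i)-f)$. Here $\chi_i$ equals one on $B_i$, vanishes outside the doubled ball, and has gradient $O(h^{-1-1/d})$. The gradients of $f_h$ are uniformly bounded and differ from $\nabla f$ only on a set of measure $O(h)$. So $f_h\to f$ in $H^1$ and $F_h(f_h)\to Q(f)+J(f)$, which is (b). Hence $Q+J\in\mathcal C$. $\square$
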